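# Norm Divergence of the Slowly Controlled Proximal Algorithm. Sharp Thresholds for Even Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi_0,\dots,\Phi_N$ be even closed proper convex functions on a Hilbert space. We study the norm convergence of the hierarchical proximal algorithm
$$-(x_{n+1}-x_n)/\lambda_n\in\partial_{\eta_n}(\Phi_0+\varepsilon_{1,n}\Phi_1+\dots+\varepsilon_{N,n}\Phi_N)(x_{n+1}),$$
with summable errors and with steps lying between two positive constants. For $N=1$, we replace Cabot's assumption that the slow control is non-increasing by $\varepsilon_{n+1}\le(1+\kappa_n)\varepsilon_n$. Norm convergence is then guaranteed if and only if the products $\prod_{k=n}^{2n-1}(1+\kappa_k)$ are bounded.

For $N\ge2$, we consider all non-increasing weights $\varepsilon_{i,n}=n^{-a_i+o(1)}$, where $0<a_1<\dots<a_N<1$. Norm convergence is guaranteed if and only if $a_1+\dots+a_N<1$, although it always holds for exact powers. In every counterexample the potentials are bounded quadratic forms, $\Phi_0$ has a unique minimizer, and $\Phi_N$ is half the squared distance to a closed subspace.

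**Key words.** proximal point method, slow control, hierarchical minimization, norm convergence, products of positive contractions.

**AMS subject classifications.** 47J25, 65K10, 90C25.

## 1. Introduction

Consider convex functions $\Phi_0,\Phi_1$ on a real Hilbert space $H$. To minimize $\Phi_1$ over $\operatorname{argmin}\Phi_0$, Cabot [7] proposed the algorithm
$$(A_1)\qquad -(x_{n+1}-x_n)/\lambda_n\in\partial_{\eta_n}(\Phi_0+\varepsilon_n\Phi_1)(x_{n+1}),$$
where $\partial_\eta$ is the $\eta$-approximate subdifferential. The control $(\varepsilon_n)$ is assumed to be non-increasing and to tend to $0$. It is called *slow* if $\sum\varepsilon_n=+\infty$. His algorithm $(A_N)$ treats further levels by adding the terms $\varepsilon_n^{q_i}\Phi_i$, with $1=q_1<\dots<q_N$.

For slow controls, the convergence theorems of [7] require $H$ to be finite dimensional. In infinite dimension, weak convergence is known for related continuous and discrete methods under growth conditions; see Attouch–Czarnecki [3] and Boţ–Chenchene–Csetnek–Hulett [4]. Norm convergence is obtained in [3] from strong monotonicity or compactness.

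For general convex functions, norm convergence fails even without a control (Güler [8]). For a single *even* function it holds, by Bruck [6] in continuous time and Brézis–Lions [5] in discrete time. With even potentials, any loss of norm convergence is therefore due to the control. After a translation, this class contains all linear least squares hierarchies whose equations have a common solution. It falls under the most favourable case of [7], that of a common minimizer (Propositions 3.4(a) and 4.3(a) there).

We determine how far the hypotheses on the control can be weakened in this class. There are two thresholds.

* **Two levels.** Allow $\varepsilon_{n+1}\le(1+\kappa_n)\varepsilon_n$, with $\kappa_n\ge0$. All such vanishing slow controls give norm convergence if and only if $\sup_n\prod_{k=n}^{2n-1}(1+\kappa_k)<+\infty$. Thus $\kappa_n=c/n$ is allowed, while $\kappa_n=\omega_n/n$ is not, however slowly $\omega_n\to+\infty$.
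* **More levels.** Replace the powers $\varepsilon_n^{q_i}$ by arbitrary non-increasing weights. Norm convergence holds if the *product* of the weights is not summable. For the class of non-increasing weights $n^{-a_i+o(1)}$, with $0<a_1<\dots<a_N<1$, the resulting condition $a_1+\dots+a_N<1$ is also necessary.

The sufficiency proofs combine Bruck's reflection argument with the choice of a good late iterate. This choice is in the spirit of Sakai [14], and of the work of Ando–Miyamoto–Ozawa [2] on decreasing sequences of positive contractions.

The main contribution is the construction of the counterexamples. Its closest predecessors are the norm-divergent products of projections that settled the question of Amemiya–Ando [1]. They are due to Paszkiewicz [13] for five subspaces and to Kopecká–Müller [10] for three; see also Kopecká–Paszkiewicz [11] and Hundal's nonlinear example [9]. We borrow two ideas from these works: following a chain of quarter circles in small steps, and perturbing the vectors of the chain in new orthogonal directions.

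Those examples rely on switching between different sets. Here every potential acts at every step, and $\Phi_0$ eventually carries the largest weight. We show that two fixed quadratic forms can nevertheless imitate all the projections along the chain, through changes of one scalar parameter. Moreover, that parameter needs to increase only rarely.

Section 2 gives the sufficient conditions, and Section 3 contains the construction. The two thresholds are proved in Sections 4 and 5.

## 2. General results. Case of even potentials

### 2.1. A criterion for norm convergence

Fix $N\ge1$ and positive weights $\varepsilon_{i,n}$, for $1\le i\le N$ and $n\ge0$. Set $\varepsilon_{0,n}=1$ and $F_n=\sum_{i=0}^N\varepsilon_{i,n}\Phi_i$. We consider
$$(A)\qquad -(x_{n+1}-x_n)/\lambda_n\in\partial_{\eta_n}F_n(x_{n+1})$$
under the following standing hypotheses.

* $(\mathcal H_\lambda)$ The steps satisfy $0<\underline\lambda\le\lambda_n\le\overline\lambda$. They are fixed throughout the paper.
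* $(\mathcal H_\eta)$ The errors $\eta_n\ge0$ are summable.
* $(\mathcal H_\Phi)$ Each $\Phi_i:H\to\mathbb R\cup\{+\infty\}$ is closed, proper, convex and even.

Each $\Phi_i$ is minimal at the origin, and we normalize $\Phi_i(0)=0$. The set of hierarchical minimizers is then $C=\bigcap_i\operatorname{argmin}\Phi_i$. When $N=1$ we write $\varepsilon_n=\varepsilon_{1,n}$.

We call the weights *safe* if, for every $H$ and all data as above, each sequence generated by $(A)$ converges in norm to a point of $C$. Define
$$\tau_{i,n}=\sum_{k=0}^n\lambda_k\varepsilon_{i,k},\qquad y_{i,n}=\frac{\lambda_n\varepsilon_{i,n}}{\tau_{i,n}},\qquad m_n=\min_{0\le i\le N}y_{i,n}.$$

**Theorem 2.1.** *If $\sum_n m_n=+\infty$, then the weights are safe.*

*Proof.* The definition of $\partial_{\eta_n}$ gives, for every $u\in H$,
$$|x_{n+1}-u|^2+|x_{n+1}-x_n|^2+2\lambda_nF_n(x_{n+1})\le|x_n-u|^2+2\lambda_nF_n(u)+2\lambda_n\eta_n.\tag{2.1}$$
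Taking $u=0$, we find that $|x_n|$ has a limit $r$ and that
$$\sum_n\big(|x_{n+1}-x_n|^2+\lambda_nF_n(x_{n+1})\big)<+\infty.\tag{2.2}$$
Put
$$b_n=\sum_{k=0}^n\lambda_kF_k(x_{n+1})=\sum_{i=0}^N\tau_{i,n}\Phi_i(x_{n+1}).$$
Since $m_nb_n\le\lambda_nF_n(x_{n+1})$, the hypothesis and (2.2) provide a subsequence $b_{n_j}\to0$.

Let $p\le n$ and $\delta_p=\sum_{k\ge p}\lambda_k\eta_k$. Add the inequalities (2.1) with indices $p,\dots,n$, taking the same point $u=-x_{n+1}$ in each. By evenness,
$$4|x_{n+1}|^2\le|x_p+x_{n+1}|^2+2b_n+2\delta_p.$$
The parallelogram identity turns this into
$$|x_p-x_{n+1}|^2\le2|x_p|^2-2|x_{n+1}|^2+2b_n+2\delta_p.$$
Hence
$$\limsup_{j}|x_p-x_{n_j+1}|\le\zeta_p:=(2|x_p|^2-2r^2+2\delta_p)^{1/2}.$$
It follows that $|x_p-x_{p'}|\le\zeta_p+\zeta_{p'}$. As $\zeta_p\to0$, the sequence converges in norm. Finally $\Phi_i(x_{n_j+1})\le b_{n_j}/\tau_{i,0}\to0$, so the limit lies in $C$ by lower semicontinuity. $\square$

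**Remark 2.1.** If $H$ is finite dimensional and the $\Phi_i$ are finite, it suffices that no weight be summable. Indeed, take a cluster point $\bar x$, and a ball around it on which $\Phi_i\ge\Phi_i(\bar x)/2$ for all $i$. When $x_{n+1}$ lies in this ball, (2.1) gives
$$|x_{n+1}-\bar x|^2-|x_n-\bar x|^2\le2\lambda_n(F_n(x_{n+1})+\eta_n).$$
By (2.2), the sequence is eventually trapped in the ball and tends to $\bar x$. Then $\sum\lambda_nF_n(\bar x)<+\infty$, so $\bar x\in C$. The obstructions found below thus require infinite dimension.

### 2.2. Three classes of safe weights

**Proposition 2.2.** *The weights are safe in each of the following cases.*

(a) *$N=1$, $\sum\varepsilon_n=+\infty$, and there is $L$ such that $\varepsilon_m\le L\varepsilon_n$ whenever $n\le m\le2n$.*

(b) *Each weight is non-increasing, and $\sum_n\varepsilon_{1,n}\cdots\varepsilon_{N,n}=+\infty$.*

(c) *$\varepsilon_{i,n}=\varepsilon_n^{q_i}$, where $(\varepsilon_n)$ is non-increasing, $1=q_1<\dots<q_N$, and $\sum\varepsilon_n^{q_N}=+\infty$.*

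*Proof.* We verify that $\sum m_n=+\infty$. By the Abel–Dini theorem, $\tau_{i,n}\to+\infty$ implies $\sum_ny_{i,n}=+\infty$.

(a) Summing over $n/2\le k\le n$ gives $\tau_{1,n}\ge\underline\lambda(n+1)\varepsilon_n/(2L)$. Also $\tau_{0,n}\le\overline\lambda(n+1)$. Hence $y_{1,n}\le(2L\overline\lambda/\underline\lambda)\,y_{0,n}$, and $m_n$ is at least a fixed positive multiple of $y_{1,n}$.

(b) Monotonicity gives $y_{i,n}\le y_{0,n}$, and $y_{0,n}<1$ for $n\ge1$. Put $\Pi_n=\tau_{0,n}^{1-N}\prod_{i=1}^N\tau_{i,n}$. Then
$$\frac{\Pi_{n-1}}{\Pi_n}=\frac{\prod_{i=1}^N(1-y_{i,n})}{(1-y_{0,n})^{N-1}}\ge1-m_n.$$
If $\sum m_n$ were finite, $(\Pi_n)$ would be bounded. This contradicts the hypothesis, because
$$\lambda_n\prod_{i=1}^N\varepsilon_{i,n}=\Pi_n\,y_{0,n}^{1-N}\prod_{i=1}^Ny_{i,n}\le\Pi_nm_n.$$

(c) For $0\le i\le N$, the ratio $\varepsilon_{N,n}/\varepsilon_{i,n}$ is non-increasing. Therefore $\tau_{N,n}/\tau_{i,n}\ge\varepsilon_{N,n}/\varepsilon_{i,n}$, which means that $m_n=y_{N,n}$. $\square$

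Case (c) is the algorithm $(A_N)$ of [7]. For even potentials, it therefore converges in norm in every Hilbert space as soon as its last weight is not summable.

## 3. Norm divergence for quadratic potentials

### 3.1. Staggered weights

We say that the weights *have a quadratic counterexample* if there are bounded, self-adjoint, positive semidefinite operators $A_0,\dots,A_N$ on $\ell^2$ and a point $x_0$ such that:

* $A_0$ is injective and $A_N$ is an orthogonal projection;
* the sequence
$$x_{n+1}=\Big(I+\lambda_n\sum_{i=0}^N\varepsilon_{i,n}A_i\Big)^{-1}x_n\tag{3.1}$$
converges weakly to $0$, while $\inf_n|x_n|>0$.

The iteration (3.1) is $(A)$ with $\Phi_i(x)=\frac12\langle A_ix,x\rangle$ and $\eta_n=0$. Such weights are not safe.

Divide $\mathbb N$ into consecutive finite intervals, called *stages*. Group the stages into consecutive *legs*, numbered $l=l_0,l_0+1,\dots$ with $l_0\ge2$, so that leg $l$ consists of $l^2$ stages. Write $l(j)$ for the leg of stage $j$. Two distinct stages are *neighbours* if their legs are equal or adjacent. Put $K_l=l^{18}$.

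The weights are *staggered* if there are such a division and numbers $T_{i,j}>0$, $0\le i\le N$, with the following properties.

* **(S1)** Stage $j$ begins with a *plateau*: an interval over which $\sum\lambda_n\ge T_{0,j}$, and on which $\varepsilon_{i,n}=T_{i,j}/T_{0,j}$ for all $i$.
* **(S2)** Over the whole of stage $j$, $\sum\lambda_n\varepsilon_{i,n}\le3T_{i,j}$ for all $i$.
* **(S3)** $1\le T_{N,j}\le T_{i,j}$ for all $i$.
* **(S4)** For every ordered pair $(j,k)$ of neighbours,
$$\max_{0\le i\le N}\frac{T_{i,j}}{T_{i,k}}\ge K_{l(k)}\qquad\text{and}\qquad T_{0,j}\ge K_{l(k)}T_{N,k}.$$

The first inequality in (S4) is the essential one. Of two neighbouring stages, each applies some potential much more strongly than the other does. Note also that (S1) and (S3) make every weight non-summable.

**Theorem 3.1.** *Staggered weights have a quadratic counterexample.*

*Proof.* We discard finitely many legs, so that $l_0$ is as large as needed. The remaining stages are numbered $j=1,2,\dots$, and the first one starts at an index $n_0$. The constants implied by $O(\cdot)$ depend only on $N$.

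*Step 1: the chain.* Label an orthonormal basis of $\ell^2$ as $(e_l)_{l\ge l_0}\cup(f_j)_{j\ge1}$. If $j$ is the $s$-th stage of leg $l$, set
$$u_j=\cos\frac{\pi s}{2l^2}\,e_l+\sin\frac{\pi s}{2l^2}\,e_{l+1},\qquad \rho_j=l^{-4}T_{N,j}^{-1/2},\qquad h_j=\sqrt{1-\rho_j^2}\;u_j+\rho_jf_j.$$
Put $h_0=h_1$. The $h_j$ are unit vectors, and $\rho_j\le l^{-4}$ by (S3). For $j\ge2$ the angle between $u_{j-1}$ and $u_j$ is $\pi/(2l^2)$, including at the start of a leg. Hence $|h_j-h_{j-1}|=O(l^{-2})$, and
$$c_j:=\langle h_{j-1},h_j\rangle=1-O(l^{-4}).\tag{3.2}$$

*Step 2: the operators.* Let $P$ be the orthogonal projection onto $\{h_j:j\ge1\}^\perp$. Define diagonal operators by
$$D_ie_l=0,\qquad D_if_j=\frac{T_{N,j}}{T_{i,j}}f_j,$$
and set
$$A_0=D_0+P,\qquad A_i=D_i\quad(1\le i\le N).$$
By (S3), $0\le D_i\le I$. The operator $A_N$ is the orthogonal projection onto the closed span of the $f_j$. Since $Ph_j=0$,
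$$\langle A_ih_j,h_j\rangle=l(j)^{-8}/T_{i,j}\qquad(0\le i\le N).\tag{3.3}$$

If $r$ is a finite combination of basis vectors, the sum
$$r^\sharp=\sum_{k\ge1}\rho_k^{-1}\langle r,h_k\rangle f_k$$
has finitely many nonzero terms, and $r-r^\sharp$ is orthogonal to every $h_k$. Thus
$$r-r^\sharp\in\operatorname{ran}P.\tag{3.4}$$
If $A_0x=0$, then $Px=0$ and $x\perp f_k$ for all $k$. By (3.4), $x$ is orthogonal to every such $r$, so $x=0$. Hence $A_0$ is injective.

*Step 3: stage $j$ almost fixes $h_j$.* Let $U_j$ be the product of the resolvents (3.1) over stage $j$, and let $l=l(j)$. Apply (2.1) with $u=h_j$ to the orbit that enters this stage at $h_j$. By (S2) and (3.3),
$$|U_jh_j-h_j|^2\le3\sum_{i=0}^NT_{i,j}\langle A_ih_j,h_j\rangle=3(N+1)\,l^{-8}.\tag{3.5}$$

*Step 4: stage $j$ almost annihilates $r=h_{j-1}-c_jh_j$.* For $j=1$ we have $r=0$, so let $j\ge2$. Then $|r|\le1$, $r\perp h_j$ and $Pr=0$. Moreover $r\in\operatorname{span}(e_l,e_{l+1},f_{j-1},f_j)$. Consequently $\langle r,h_k\rangle=0$ unless $k$ belongs to the set $\mathcal N_j$ of neighbours of $j$. Put
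$$\sigma_j=\sum_{k\in\mathcal N_j}l(k)^{-10}\le3(l-1)^{-8},\qquad M_j=\sum_{i=0}^NT_{i,j}A_i.$$
Since $K_{l(k)}T_{N,k}=l(k)^{10}\rho_k^{-2}$, the first inequality of (S4) gives, for every $x$,
$$\langle M_jx,x\rangle\ge T_{0,j}|Px|^2+\sum_{k\in\mathcal N_j}l(k)^{10}\rho_k^{-2}\langle x,f_k\rangle^2.$$
The second inequality of (S4) gives
$$|r^\sharp|^2\le\sum_{k\in\mathcal N_j}\rho_k^{-2}\le\sigma_jT_{0,j}.$$
By Cauchy–Schwarz, both $\langle r^\sharp,x\rangle^2$ and $\langle r^\sharp,Px\rangle^2$ are therefore at most $\sigma_j\langle M_jx,x\rangle$. From (3.4) and $Pr=0$ we have $r=r^\sharp-Pr^\sharp$. It follows that
$$|\langle r,x\rangle|\le2\sigma_j^{1/2}\langle M_jx,x\rangle^{1/2}\qquad\text{for every }x.\tag{3.6}$$

By (S1), the product of the resolvents over the plateau is $V=\varphi(M_j)$, where
$$0\le\varphi(t)=\prod_{n\in\text{plateau}}\Big(1+\frac{\lambda_nt}{T_{0,j}}\Big)^{-1}\le\frac1{1+t}\qquad(t\ge0).$$
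In particular $t\varphi(t)^2\le1/4$, so $\langle M_jVz,Vz\rangle\le1/4$ for every unit vector $z$. Since $V$ is self-adjoint, (3.6) with $x=Vz$ yields $|Vr|\le\sigma_j^{1/2}$. The remaining resolvents of the stage are contractions. Hence
$$|U_jr|=O(l^{-4}).\tag{3.7}$$

*Step 5: conclusion.* Since $h_{j-1}=c_jh_j+r$, the estimates (3.2), (3.5) and (3.7) give
$$|U_jh_{j-1}-h_j|=O(l(j)^{-4}).$$
The $U_j$ are contractions and leg $l$ has $l^2$ stages. Thus, for every $j$,
$$|U_j\cdots U_1h_0-h_j|=O\Big(\sum_{l\ge l_0}l^{-2}\Big).$$
Choose $l_0$ so that this is at most $1/2$.

The resolvents in (3.1) are invertible, so some $x_0$ leads to $x_{n_0}=h_0$. Then $|x_n|\ge1/2$ at the end of every stage. As $|x_n|$ is non-increasing, the same bound holds for every $n$.

Finally, (2.2) implies $A_0^{1/2}x_n\to0$. The sequence is bounded and $A_0^{1/2}$ has dense range, so $x_n\rightharpoonup0$. $\square$

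**Remark 3.1.** In this example, the initial points whose orbits converge in norm form a proper closed subspace. Divergence therefore occurs on a dense open set of initial points.

**Remark 3.2.** The same operators give a counterexample for the steepest descent system $\dot x+\sum_i\varepsilon_i(t)A_ix=0$, where $\varepsilon_i(t)=\varepsilon_{i,n}$ on consecutive intervals of length $\lambda_n$. In Step 3 one uses $\frac d{dt}|x-h|^2\le\sum_i\varepsilon_i(t)\langle A_ih,h\rangle$, and in Step 4 one uses $e^{-t}\le(1+t)^{-1}$.

### 3.2. A way to produce staggered weights

Put
$$G_l=K_{l+1}^{(l+1)^2+1},\qquad\text{so that}\quad\log G_l=O(l^3).$$
Given positive numbers $\alpha_l$ and $\beta_{i,l}$, attach to the $s$-th stage $j$ of leg $l$ the numbers
$$T_{0,j}=\alpha_lK_l^s,\qquad T_{i,j}=\beta_{i,l}K_l^{-s}\quad(1\le i\le N).\tag{3.8}$$
The corresponding plateau values are
$$\varepsilon_{i,n}=(\beta_{i,l}/\alpha_l)\,K_l^{-2s}.\tag{3.9}$$
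They decrease along each leg.

**Lemma 3.2.** *The numbers (3.8) satisfy (S3) and (S4) if the following conditions hold for every leg $l$.*

(L1) *We have $G_l\le\beta_{N,l}\le\beta_{i,l}$ for $1\le i\le N$. Moreover $\alpha_l\ge\max\{\overline\lambda,\,G_l\beta_{N,l'}\}$ for every leg $l'$ with $|l-l'|\le1$.*

(L2) *Among the ratios $\alpha_{l+1}/\alpha_l$ and $\beta_{i,l+1}/\beta_{i,l}$, $1\le i\le N$, one is at least $G_l$ and another is at most $1/G_l$.*

*Proof.* Property (S3) and the second inequality of (S4) follow from (L1), because $G_l\ge K_l^{l^2}$ and $G_l\ge K_{l+1}$.

Within one leg, the first inequality of (S4) holds with $i=0$ if $j>k$, and with $i=N$ if $j<k$. For two stages lying in legs $l$ and $l+1$, the ratio $T_{i,j}/T_{i,k}$ differs from the corresponding ratio of the $\alpha$'s or $\beta$'s by a factor at most $G_l/K_{l+1}$. So (L2) gives the inequality in both orders. $\square$

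A *minimal plateau* is a shortest interval, starting from a given index, over which $\sum\lambda_n\ge T_{0,j}$. Under (L1) this sum is at most $T_{0,j}+\overline\lambda\le2T_{0,j}$. A stage consisting of a minimal plateau therefore satisfies (S1) and (S2). It still does so if we append further indices over which $\sum\lambda_n\varepsilon_{i,n}\le T_{i,j}$ for all $i$.

## 4. Two levels: how far monotonicity can be relaxed

In this section $N=1$, and we write $\beta_l=\beta_{1,l}$.

### 4.1. The exact threshold

**Theorem 4.1.** *Let $(\kappa_n)$ be any sequence of non-negative reals. Consider the positive controls such that*
$$\varepsilon_n\to0,\qquad\sum\varepsilon_n=+\infty,\qquad\varepsilon_{n+1}\le(1+\kappa_n)\varepsilon_n\quad\text{for all }n.\tag{4.1}$$

(i) *If $\sup_{n\ge1}\prod_{k=n}^{2n-1}(1+\kappa_k)<+\infty$, then all these controls are safe.*

(ii) *Otherwise, one of them has a quadratic counterexample. It can be chosen so that $\sum\varepsilon_n^p<+\infty$ for every $p>1$.*

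*Proof.* Part (i) follows from Proposition 2.2(a). We prove (ii) in three steps.

*Step 1: short windows.* Given $R>1$ and $\delta\in(0,1)$, there are integers $n'<n''$, with $n'$ arbitrarily large, such that
$$n''-n'\le\delta n',\qquad\prod_{k=n'}^{n''-1}(1+\kappa_k)\ge R.\tag{4.2}$$
Indeed, let $m=\lceil2/\delta\rceil$. There are arbitrarily large $n$ for which the product over $\{n,\dots,2n-1\}$ is at least $R^m$. Divide this set into at most $m$ intervals, each with at most $\delta n$ elements. One of them has product at least $R$.

*Step 2: construction of two legs.* We start with leg $3$. Fix the $\beta_l$ in advance by
$$\beta_3=G_3,\qquad\beta_{l+1}=\begin{cases}G_{l+1}G_{l+2}\,\beta_l&\text{if }l\text{ is odd},\\ \beta_l/G_l&\text{if }l\text{ is even}.\end{cases}$$
Then $\beta_l\ge G_l$ for every $l$.

Let $l$ be odd, and suppose that the earlier legs occupy the indices $n<\nu$. We shall take $\alpha_{l+1}=\alpha_l/G_l$. By (3.9), the first plateau value of leg $l+1$ is then $R$ times the last plateau value of leg $l$, where
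$$R=G_lG_{l+1}G_{l+2}\,K_l^{2l^2}K_{l+1}^{-2}>1.$$
This number does not depend on $\alpha_l$. We can therefore wait for a window that permits an increase by the factor $R$, and choose $\alpha_l$ afterwards.

Take a window (4.2) with $\delta=\underline\lambda/(4R\overline\lambda)$ and $n'\ge2\nu$. Set
$$\Theta=\frac12\sum_{n=\nu}^{n'}\lambda_n\ge\frac{\underline\lambda n'}4,\qquad\alpha_l=\Theta K_l^{-l^2}.$$
Both $\alpha_l$ and $\alpha_{l+1}$ tend to infinity with $n'$. We take $n'$ so large that (L1) holds for $l$ and $l+1$, and that $\alpha_l\ge G_{l-1}\alpha_{l-1}$ if $l>3$.

The first $l^2-1$ stages of leg $l$ are minimal plateaus. Over these stages together, $\sum\lambda_n\le4\Theta/K_l\le\Theta$.

For the last stage $j$ of leg $l$ we have $T_{0,j}=\Theta$. Continue its plateau up to and including $n'$. Over this plateau $\Theta\le\sum\lambda_n\le2\Theta$, and $T_{1,j}=\Theta\varepsilon_{n'}$. Next define
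$$\varepsilon_{k+1}=\min\{(1+\kappa_k)\varepsilon_k,\ R\varepsilon_{n'}\}\qquad(n'\le k<n''),$$
and append the indices $n'<n<n''$ to stage $j$. Over these indices,
$$\sum\lambda_n\le\overline\lambda\delta n'\le\Theta/R,\qquad\sum\lambda_n\varepsilon_n\le\Theta\varepsilon_{n'}.$$
Thus stage $j$ satisfies (S1) and (S2).

By (4.2), $\varepsilon_{n''}=R\varepsilon_{n'}$, which is the first plateau value of leg $l+1$. That leg starts at $n''$ and consists of minimal plateaus.

*Step 3: verification.* For odd $l$ we have $\alpha_{l+1}/\alpha_l=1/G_l$ and $\beta_{l+1}/\beta_l\ge G_l$. For even $l$ we have $\alpha_{l+1}/\alpha_l\ge G_l$ and $\beta_{l+1}/\beta_l=1/G_l$. Hence (L2) holds. The control is staggered, in particular slow, and Theorem 3.1 applies.

On passing from an even leg $l$ to the next, $\beta_l/\alpha_l$ is divided by at least $G_l^2\ge K_l^{2l^2}$. So the control increases only in the chosen windows, where the inequality in (4.1) holds by construction. By (L1), the plateau values of leg $l$ are at most $1/G_l$, whence $\varepsilon_n\to0$.

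Finally, for odd $l$, (S2) bounds $\sum\varepsilon_n$ over legs $l$ and $l+1$ independently of $n'$. The largest value of the control on these legs tends to $0$ as $n'\to+\infty$. We may therefore also require $\sum\varepsilon_n^{1+1/l}\le2^{-l}$ over them. This gives the last assertion. $\square$

**Remark 4.1.** Part (ii) applies to $\kappa_n=\omega_n/n$ whenever $\omega_n\to+\infty$. It also applies when $(\kappa_n)$ is unbounded but vanishes outside a prescribed infinite set, however sparse. So arbitrarily rare restarts of a non-increasing control can destroy norm convergence.

**Remark 4.2.** In the example, $\varepsilon_n\Phi_1$ is a Tikhonov term acting on some of the coordinates. If it is removed, the iterates tend to $0$ in norm, since $A_0$ is injective. If it acts on all coordinates, they again tend to $0$ in norm, since $|x_{n+1}|\le|x_n|/(1+\lambda_n\varepsilon_n)$.

### 4.2. Regular controls close to a power

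Neither abrupt changes nor a nearly summable control are needed for divergence.

**Proposition 4.2.** *For every $a\in(0,1)$, there is a control that has a quadratic counterexample and satisfies*
$$\varepsilon_n=n^{-a+o(1)},\qquad|\varepsilon_{n+1}/\varepsilon_n-1|\le n^{-1+o(1)}.$$

*Proof.* For odd $l$, put $\alpha_l=\exp(l^5)$ and $\alpha_{l+1}=\alpha_l/G_l$. For even $l$, put $\beta_l=\exp((1-a)l^5)$ and $\beta_{l+1}=\beta_l/G_l$. Since $\log G_l=O(l^3)$, conditions (L1) and (L2) hold for large $l$. For a stage $j$ of leg $l$,
$$\log T_{0,j}=l^5+O(l^4),\qquad\log T_{1,j}=(1-a)l^5+O(l^4).$$

Let this stage consist of a minimal plateau followed by $\nu_l=\lfloor\exp(l^5-l^{9/2})\rfloor$ further indices. On these indices, interpolate $\log\varepsilon_n$ linearly between the present plateau and the next. Throughout leg $l$ we then have $\log\varepsilon_n=-al^5+O(l^4)$.

For large $l$, the appended indices contribute at most $T_{0,j}$ to $\sum\lambda_n$, and at most $T_{1,j}$ to $\sum\lambda_n\varepsilon_n$. Starting from a sufficiently large $l_0$, we obtain a staggered control, and Theorem 3.1 applies.

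The indices of leg $l>l_0$ satisfy $\log n=l^5+O(l^4)$. This gives the first estimate. The second follows from $|\log(\varepsilon_{n+1}/\varepsilon_n)|=O(l^4/\nu_l)$. $\square$

**Remark 4.3.** This control satisfies $|\varepsilon_{n+1}-\varepsilon_n|=o(\varepsilon_n^2)$ and $\sum|\varepsilon_{n+1}-\varepsilon_n|<+\infty$. These are the regularity conditions used by Lions [12] and Wittmann [15] for anchored fixed point iterations. Even together, they cannot replace monotonicity here.

**Remark 4.4.** Let $a\in(0,1)$. If $n^{-a}\le\varepsilon_n\le n^{-a}\log n$ for large $n$, then $m_n\ge c/(n\log n)$ for large $n$, and the control is safe. The control of Proposition 4.2 differs from $n^{-a}$ by a factor $\exp(O((\log n)^{4/5}))$. We do not know the critical size of this factor, and we do not claim that the condition of Theorem 2.1 is necessary for an individual control.

## 5. More levels: non-increasing weights

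For $N\ge2$, monotonicity of every weight no longer suffices.

### 5.1. The threshold on the exponents

**Theorem 5.1.** *Let $N\ge2$ and $0<a_1<\dots<a_N<1$. Consider the families of non-increasing positive weights such that $\varepsilon_{i,n}=n^{-a_i+o(1)}$ for $1\le i\le N$.*

(i) *If $a_1+\dots+a_N<1$, then all these families are safe.*

(ii) *If $a_1+\dots+a_N\ge1$, then one of them has a quadratic counterexample.*

*Proof.* Part (i) follows from Proposition 2.2(b). We prove (ii).

*Step 1: monotone weights.* Suppose we are given non-empty sets $I_l\subset\{1,\dots,N\}$ and positive numbers $\alpha_l$, with $\alpha_{l+1}\ge G_l\alpha_l$ for large $l$. Define $w_{i,2}=1$ and
$$w_{i,l+1}=\begin{cases}G_l^{-2}\,w_{i,l}\,\alpha_l/\alpha_{l+1}&\text{if }i\in I_l,\\ G_l^{-2}\,w_{i,l}&\text{if }i\notin I_l,\end{cases}\qquad\beta_{i,l}=\alpha_lw_{i,l}.\tag{5.1}$$
For $i\in I_l$ we have $\beta_{i,l+1}/\beta_{i,l}=G_l^{-2}$. Hence (L2) holds for large $l$.

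Let every stage be a minimal plateau. By (3.9), the weights take the values $w_{i,l}K_l^{-2s}$. They are non-increasing and tend to $0$, because $w_{i,l+1}\le G_l^{-2}w_{i,l}$. If (L1) holds for large $l$, then starting from a sufficiently large $l_0$ gives staggered weights.

*Step 2: choice of the parameters.* Since $\sum a_i\ge1$, the circle $\mathbb R/\mathbb Z$ can be covered by half-open arcs $J_i$ of lengths $a_i$. Put
$$I_l=\{i:\ l\sqrt2\bmod1\in J_i\},\qquad\alpha_l=\exp(l^5).$$
Each $I_l$ is non-empty. By equidistribution, the set $\{l:i\in I_l\}$ has density $a_i$. Summation by parts then gives
$$\log w_{i,l}=-\sum_{\substack{2\le m<l\\ i\in I_m}}\big((m+1)^5-m^5\big)+O(l^4)=-(a_i+o(1))\,l^5.$$
Thus $\log\beta_{i,l}=(1-a_i+o(1))\,l^5$. As $0<a_1<\dots<a_N<1$, condition (L1) holds for large $l$, and Theorem 3.1 applies.

The indices of leg $l$ satisfy $\log n=(1+o(1))\,l^5$. Therefore $\varepsilon_{i,n}=n^{-a_i+o(1)}$. $\square$

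**Remark 5.1.** In (ii) we have $\varepsilon_{i,n}=\varepsilon_{1,n}^{\,q_i+o(1)}$, with $q_i=a_i/a_1$. The exact powers $\varepsilon_{1,n}^{q_i}$ are safe by Proposition 2.2(c). So when $\sum a_i\ge1$, the norm convergence of $(A_N)$ can be destroyed by an $o(1)$ change in its exponents that keeps every weight non-increasing.

### 5.2. Sharpness of the product condition

For three levels, the condition in Proposition 2.2(b) cannot be relaxed by any factor tending to infinity.

**Proposition 5.2.** *Let $N=2$ and let $\omega_n\to+\infty$. There are non-increasing, non-summable weights tending to $0$ that have a quadratic counterexample and satisfy*
$$\varepsilon_{2,n}/\varepsilon_{1,n}\to0,\qquad\sum_n\omega_n\,\varepsilon_{1,n}\,\varepsilon_{2,n}=+\infty.$$

*Proof.* Use (5.1) with $\alpha_2=1$, and start the weights at leg $4$. For even $l$, take $I_l=\{1\}$ and $\alpha_{l+1}=G_{l+2}^5\alpha_l$. For odd $l$, take $I_l=\{2\}$ and leave $\alpha_{l+1}\ge G_l\alpha_l$ free.

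The numbers $\beta_{2,l}$ and $\alpha_lw_{1,l}w_{2,l}=\prod_{m=2}^{l-1}G_m^{-4}$ do not depend on the free choices. For even $l$,
$$\beta_{2,l+1}\ge\beta_{2,l+2}\ge G_{l+2}\,\beta_{2,l}.$$
Hence $\beta_{2,l}\ge G_l$ for $l\ge3$.

Now let $l$ be odd. As $\alpha_{l+1}\to+\infty$, so do $\alpha_{l+2}$, $\beta_{1,l+1}$ and $\beta_{1,l+2}$. We can therefore ensure (L1) and $\varepsilon_{2,n}/\varepsilon_{1,n}\le1/l$ on legs $l+1$ and $l+2$.

Over the first plateau of leg $l+2$,
$$\sum\varepsilon_{1,n}\varepsilon_{2,n}\ge\gamma_l:=\overline\lambda^{-1}K_{l+2}^{-3}\,\alpha_{l+2}w_{1,l+2}w_{2,l+2},$$
and $\gamma_l>0$ does not depend on the free choices. The indices of this plateau are at least $\alpha_{l+1}/\overline\lambda$. Increasing $\alpha_{l+1}$ further, we obtain $\omega_n\ge1/\gamma_l$ there.

Each odd $l$ thus contributes at least $1$ to the series. The weights are staggered, and Theorem 3.1 completes the proof. $\square$
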